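\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\La}{\Lambda}
\newcommand{\si}{\sigma}
\newcommand{\ga}{\gamma}
\newcommand{\caA}{\mathcal A}
\newcommand{\caB}{\mathcal B}
\newcommand{\caE}{\mathcal E}
\newcommand{\caG}{\mathcal G}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\area}{area}
\newcommand{\step}[2]{\par\medskip\noindent{\bf Step #1} (#2).}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Gaussian concentration without Poincar\'e inequality for Markov random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
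We exhibit translation-invariant Markov random fields, with finite alphabet, finite range and strictly positive conditional probabilities, that satisfy the Gaussian concentration bound but not the Poincar\'e inequality. Each has exponentially decaying correlations and is the only translation-invariant Gibbs measure of its interaction. One example is an Ising ferromagnet with six-spin interaction on $\Z^4$ at low temperature. For every $\varepsilon>0$ we also construct an example on $\Z^7$ in which the Glauber dynamics relaxes no faster than $t^{-\varepsilon}$, the variance being compared with the sum of squared oscillations.
\end{abstract}

\section{Introduction}

Two inequalities are commonly used to control the fluctuations of a function of many spins. The Gaussian concentration bound controls exponential moments by the largest possible effect of each spin. The Poincar\'e inequality controls the variance by the average effect of each spin, and amounts to a spectral gap for the Glauber dynamics.

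Both hold for weakly dependent Gibbs fields. The Poincar\'e inequality follows from complete analyticity, even when this is assumed only on regular volumes \cite{sz,mo}; see \cite{yk} for a recent criterion. Gaussian concentration follows from Dobrushin's condition \cite{kul}, or from a good coupling of conditional distributions \cite{cckr}. Chazottes, Redig and V\"ollering \cite{crv} used such a coupling, for the nearest-neighbor Ising model, to obtain the Poincar\'e inequality when the disagreement cluster has a large enough exponential moment. For a merely subcritical cluster they give a weak Poincar\'e inequality and polynomial relaxation. They point out that no relation was known between concentration itself and relaxation. This raises the question whether their coupling hypothesis can be weakened to Gaussian concentration.

Later work made a positive answer plausible. Gaussian concentration excludes coexistence of equilibrium states \cite{cmru}, and for the ferromagnetic Ising model in zero field it holds exactly above the critical temperature \cite{cgt}. Chazottes, Moles, Redig and Ugalde \cite[Remark 3.1]{cmru} suggested that it is equivalent to complete analyticity, for every finite-range potential and in every dimension. The closest negative result we know concerns the plus phase of the planar Ising model at low temperature. That phase satisfies the uniform variance inequality \cite{cckr} and has no spectral gap \cite{bm}, but it does not have Gaussian concentration.

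In this paper we show that the answer is negative. We prove Gaussian concentration at low temperature for a class of finite-range, translation-invariant interactions without hard constraints, in dimension at least four (Theorem \ref{gcb}). We then find two slow members of this class.

The first is Wegner's model \cite{weg} with Ising spins on the plaquettes of $\Z^4$ and one interaction term per edge. At low temperature it satisfies neither the Poincar\'e inequality nor any weak Poincar\'e inequality with remainder $\|f\|_\infty^2$ (Theorem \ref{nogap}). Thus both inequalities of \cite{crv} can fail under Gaussian concentration, and the equivalence suggested in \cite{cmru} is false.

The second shows that no power rate common to all such fields survives, even with the other remainder proposed in \cite{crv}, the sum $\|\delta f\|_2^2$ of squared oscillations. For every $\varepsilon>0$ there is a model on $\Z^7$ for which, at low temperature and for all large $t$,
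\[
\sup_f\ \frac{\Var(S_tf)}{\|\delta f\|_2^2}\ \geq\ t^{-\varepsilon},
\]
where $S_t$ is the Glauber semigroup. Among finitely many fixed local observables, the largest variance is at least $t^{-2-\varepsilon}$ (Theorem \ref{slow}).

In these models the energy is carried by a dilute gas of defects. A large defect can be removed by changing the spins on many different, almost disjoint sets. A given function cannot be sensitive to all these sets, and this gives concentration. The dynamics, however, must remove the defect one spin at a time.

Several ingredients are borrowed. The models are products of chain complexes, as in coding theory \cite{bh}. Defects are removed by a multiscale version of the Federer--Fleming deformation onto a random grid \cite{ff}. Theorem \ref{nogap} adapts the droplet mechanism of \cite{hf,bm}. It concerns the infinite-volume dynamics; for slow mixing of gauge models on tori see \cite{spkl,mal}. Energy barriers that grow with the size of a droplet appear in models of glasses \cite{shs,lip}. The main new points are the concentration theorem and a rigid defect whose barrier is an arbitrarily large multiple of its energy.

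Our examples have many-body interactions and several spins per site. We make no claim about Gibbs measures that are not translation invariant, and dimensions two and three are left open.

Section \ref{setting} constructs the fields and section \ref{ineq} recalls the inequalities. Section \ref{conc} proves Gaussian concentration. Sections \ref{four} and \ref{seven} treat the two examples.

\section{Setting}\label{setting}

\subsection{Configurations}

Fix integers $q\geq2$ and $a\geq0$, and put $d=4+a$. We write $\Z^d=\Z^4\times\Z^a$ and measure distances in the supremum norm. For $\omega\in\Z_q$, let $\langle\omega\rangle$ be its representative in $(-q/2,q/2]$. A \emph{chain} on a set of cells is a finitely supported $\Z_q$-valued function $j$. Its \emph{size} is $|j|=\sum_e|\langle j_e\rangle|$.

Let $A_0,A_1$ be the groups of chains on $\Z^a\times I_0$ and $\Z^a\times I_1$, where $I_0,I_1$ are finite sets. A \emph{rule} is a homomorphism $\partial:A_1\to A_0$ that commutes with translations. Each rule will define a model. Positive constants $C,c$ may depend on the rule and on the temperature, and may change from line to line.

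\begin{lemma}\label{basis}
There are $g_1,\dots,g_m\in\ker\partial$ such that every $W\in\ker\partial$ supported in a box of side $n\geq 1$ is a linear combination of translates of the $g_i$ by vectors within distance $Cn$ of that box.
\end{lemma}

\begin{proof}
This is the usual construction of a Macaulay basis. Identify the elements of $\ker\partial$ supported in the positive orthant with a submodule of $\Z_q[t_1,\dots,t_a]^{I_1}$. By Hilbert's basis theorem, finitely many of them, $g_1,\dots,g_m$, have top-degree homogeneous parts that generate the top-degree parts of all the others. By induction on the degree, every element $W$ equals $\sum_ih_ig_i$ with $\deg h_i\leq\deg W$. Now translate the box to $[0,n]^a$, so that $\deg W\leq an$.
\end{proof}

Let $A_2$ be the group of chains on $\Z^a\times\{1,\dots,m\}$, and let $\partial(x,i)\in A_1$ be the translate of $g_i$ by $x$. Let $Q_0,Q_1,Q_2$ be the groups of chains on the vertices, oriented edges and oriented plaquettes of $\Z^4$, with the usual boundary $\partial$. Define
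\[
T_k=\bigoplus_{i=0}^kQ_i\otimes A_{k-i}\quad(k=0,1,2),\qquad
\partial(b\otimes W)=\partial b\otimes W+(-1)^i\,b\otimes\partial W\quad(b\in Q_i).
\]
Then $\partial\partial=0$. The group $T_k$ consists of the chains on a set $V_k$ of cells, with the same finite number of cells at each site of $\Z^d$. A \emph{cycle} is a chain with zero boundary. Define $\pi:T_1\to A_1$ by $\pi(y\otimes W)=W$ for vertices $y$, and $\pi=0$ on $Q_1\otimes A_0$. It maps cycles to cycles, and $|\pi j|\leq|j|$.

The configuration space is $\Omega=\Z_q^{V_2}$ and the formal Hamiltonian is
\begin{equation}\label{ham}
H(\si)=\beta\sum_{e\in V_1}|\langle(\partial\si)_e\rangle| .
\end{equation}
The interaction is bounded, translation invariant and of finite range. Its Gibbs measures are therefore Markov random fields with strictly positive conditional probabilities.

The simplest rule is $q=2$, $a=0$, $A_1=0$, $A_0=\Z_2$. The spins then sit on the plaquettes of $\Z^4$ and, up to a constant,
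\begin{equation}\label{wegner}
H(\si)=-\frac\beta2\sum_{\text{edges }e}\ \prod_{\text{plaquettes }s\supset e}(-1)^{\si_s}.
\end{equation}
This is Wegner's model.

\subsection{Contours}

Fix $\rho\geq2$ such that every cell is within distance $\rho/2$ of the cells in its boundary. Two cells of $V_1$ are adjacent if their distance is at most $\rho$. A \emph{contour} is a nonzero cycle $\ga\in T_1$ with connected support. Cells whose boundaries meet are adjacent, so the components of a cycle are contours. We write $\ga\nsim\ga'$ if the supports are at distance at most $\rho$, and otherwise call $\ga,\ga'$ compatible. Let $y_\ga\in\Z^4$ be the $\Z^4$-coordinate of the lexicographically first site in the support of $\ga$.

A component of $\partial\si$ is \emph{near} $s\in V_2$ if it has a cell within distance $2\rho$ of $s$. At most $C_1$ components are near $s$, and changing $\si_s$ affects no other component.

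At most $C_0^n$ contours of size $n$ contain a given cell, where $C_0$ does not depend on $\beta$. Put $z_\ga=e^{-\beta|\ga|}$ and $w_\ga=e^{-\beta|\ga|/2}$. Throughout, $\beta$ is large in terms of the rule. In particular $\beta\geq8+3\log C_0$, and
\begin{equation}\label{kp}
\sum_{\ga'\nsim\ga}w_{\ga'}|\ga'|\leq\tfrac12|\ga|\qquad\text{for all }\ga.
\end{equation}

For a finite family $\caA$ of contours, $\Pr_\caA$ is the law of a pairwise compatible subfamily $\Gamma$ chosen with weight $\prod_{\ga\in\Gamma}z_\ga$. Erasing contours gives the Peierls bound: distinct $\ga_1,\dots,\ga_k$ all belong to $\Gamma$ with probability at most $\prod_iz_{\ga_i}$. Expanding a product, we get for every family $\caB$
\begin{equation}\label{peierls}
\E_\caA\exp\Big(\frac\beta2\sum_{\ga\in\Gamma\cap\caB}|\ga|\Big)\leq\exp\Big(\sum_{\ga\in\caB}w_\ga\Big).
\end{equation}
In the other direction, for $\ga\in\caA$,
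\begin{equation}\label{lower}
\Pr_\caA(\ga\in\Gamma)\geq z_\ga\prod_{\ga'\nsim\ga}(1+z_{\ga'})^{-1}\geq e^{-(\beta+1)|\ga|}.
\end{equation}

\subsection{Fillings}

A \emph{filling} of a cycle $j\in T_1$ is a chain $F\in T_2$ with $\partial F=j$. For nonnegative $\delta\in\ell^2(V_2)$, write $\delta(F)=\sum_{s\in\supp F}\delta_s$. The factor $\Z^4$ is there to make the next statement true.

\begin{proposition}\label{fill}
\begin{enumerate}
\item[\rm(i)] For every such $\delta$, every cycle $j\in T_1$ has a filling with $\delta(F)\leq C\|\delta\|_2|j|^{1/2}$.
\item[\rm(ii)] Every contour $\ga$ has a filling $F_\ga$ supported within distance $C|\ga|$ of $\ga$.
\item[\rm(iii)] For every finite $S\subset V_2$ there is $r(S)$ such that every cycle at distance more than $r(S)$ from $S$ has a filling that vanishes on $S$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $u\in\Z^4$. The $k$-grid consists of the points of $u+2^k\Z^4$ and the coordinate lines and two-dimensional coordinate planes through them. For a vertex $y$, let $P_ky$ be the grid point with $y\in P_ky+[0,2^k)^4$. For an edge $e$ from $y$ to $y'$, let $P_ke$ be the straight path from $P_ky$ to $P_ky'$. It is zero or has length $2^k$. Note that $P_0$ is the identity.

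Let $h_ky$ be a shortest path along lines of the $k$-grid from $P_{k+1}y$ to $P_ky$, chosen as a function of $P_ky$. For an edge $e$, the chain $P_ke-P_{k+1}e-h_k\partial e$ is a cycle. If $P_ke=0$ it vanishes, and we put $h_ke=0$. Otherwise it is a closed path made of at most eleven grid segments of length $2^k$. It then bounds a sum $h_ke$ of boundedly many grid squares of side $2^k$, within distance $C2^k$ of $e$. Thus
\[
\partial h_k+h_k\partial=P_k-P_{k+1}\qquad\text{on }Q_0\text{ and }Q_1.
\]
Let $P_k$ and $h_k$ act on the first factor of the tensor product. The same identity then holds on $T_1$, since the two terms containing the boundary of the second factor have opposite signs.

Let $j\neq0$ be a cycle. Lemma \ref{basis} gives $B\in A_2$ with $\partial B=\pi j$. Suppose that $P_N$ maps all vertices of the cells of $\Z^4$ occurring in $j$ to one point $y_N$. Then $P_Nj=y_N\otimes\pi j$, so
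\begin{equation}\label{F}
F=\sum_{k<N}h_kj+y_N\otimes B
\end{equation}
is a filling of $j$. For a contour we can choose $u$ and $N$ so that this happens with $2^N\leq C|j|$. This proves (ii).

Now take $u$ uniform in $[0,2^N)^4\cap\Z^4$. As $N\to\infty$, formula \eqref{F} applies with probability tending to one. The image under $P_N$ of a fixed vertex is uniform on $2^{4N}$ points. Hence the last term of \eqref{F} has expected $\delta$-weight tending to zero, and it meets $S$ with probability tending to zero.

For $k<N$ let $p_k(s)$ be the probability that $s\in\supp h_kj$. A given edge lies on a grid line with probability $8^{-k}$, and a given plaquette lies in a grid plane with probability $4^{-k}$. So $p_k(s)\leq4^{-k}$. Moreover $|h_ky|\leq C2^k$, while $h_ke$ has size at most $C4^k$ and is nonzero with probability at most $2^{-k}$. So $\sum_sp_k(s)\leq C2^k|j|$. It follows that
\[
\E\,\delta(h_kj)\leq\|\delta\|_2\|p_k\|_2\leq C2^{-k/2}\|\delta\|_2|j|^{1/2}.
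\]
Summing over $k$ and taking $N$ large proves (i).

For (iii), choose $k_0$ with $|S|\sum_{k\geq k_0}4^{-k}<1/2$. With probability at least $1/2$, all terms with $k\geq k_0$ avoid $S$. Those with $k<k_0$ always do if $r(S)\geq C2^{k_0}$.
\end{proof}

\subsection{Markov random fields}

The ring of Laurent polynomials in $d$ variables over $\Z_q$ is Noetherian. The cycles of $T_2$ are therefore generated by a family $(\zeta_i)$ made of the translates of finitely many cycles. Put $Z=\sum_i\xi_i\zeta_i\in\Omega$, with $\xi_i$ independent and uniform in $\Z_q$. Adding a cycle of $T_2$ to $Z$ does not change its law.

For a box $\La$, let $\caA_\La$ be the family of contours supported in $\La$. Sample $\Gamma$ from $\Pr_{\caA_\La}$, independently of $Z$, and put $j=\sum_{\ga\in\Gamma}\ga$. Thus $j$ is a cycle supported in $\La$, chosen with weight $e^{-\beta|j|}$. Let $\mu_\La$ be the law of $\si=F+Z$, where $F$ is any filling of $j$. For a local function $f$ and a cycle $j$, put
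\[
G_f(j)=\E f(F+Z).
\]
Neither definition depends on the choice of $F$, and $\partial\si=j$.

\begin{lemma}\label{measure}
As $\La\uparrow\Z^d$, $\mu_\La$ converges to a translation-invariant Gibbs measure $\mu$ for \eqref{ham}. The covariance of two local functions decays exponentially when one of them is translated. The components of $\partial\si$ are $\mu$-almost surely finite, and their family $\Gamma$ satisfies \eqref{peierls} and \eqref{lower}.
\end{lemma}

\begin{proof}
We use van den Berg's disagreement argument \cite{vdb}. Take independent cycles $j,j'$ for two boxes $\La,\La'$. By the Peierls bound, a given connected set of $n$ cells is a component of $\supp j\cup\supp j'$ with probability at most $(q^2e^{-\beta})^n$. The component of a given cell thus has an exponential tail, uniformly in the boxes. Exchanging $j$ and $j'$ on the components that meet a fixed finite set preserves the joint law, on the event that these components lie in $\La\cap\La'$. Hence the law of $j$ has a limit that does not depend on the sequence of boxes. With $\La=\La'$, the same exchange gives exponential decay of covariances for local functions of $j$. The events $\{\ga\in\Gamma\}$ are local, so \eqref{peierls} and \eqref{lower} pass to the limit.

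If $f$ depends on the spins in $S$, Proposition \ref{fill}(iii) shows that $G_f(j)$ depends only on the values of $j$ within distance $r(S)$ of $S$. So $\mu_\La$ converges to a translation-invariant limit. Since $Z$ is finitely dependent, $\Cov(f,g)=\Cov(G_f,G_g)$ when $f$ and $g$ depend on distant sets of spins. This gives the decay of covariances.

Finally, if $\partial s$ is supported in $\La$, the map $\si\mapsto\si+\omega s$ changes $\mu_\La$ by the Boltzmann factor of \eqref{ham}. This factor is local, so the same holds for $\mu$, which is therefore a Gibbs measure.
\end{proof}

\subsection{Functions and Glauber dynamics}

For $s\in V_2$ and $\omega\in\Z_q$, put $\nabla_{s,\omega}f(\si)=f(\si+\omega s)-f(\si)$ and $\delta_sf=\max_\omega\|\nabla_{s,\omega}f\|_\infty$. Let
\[
\|\delta f\|_2^2=\sum_s(\delta_sf)^2,\qquad
\caE(f,f)=\sum_{s,\omega}\int(\nabla_{s,\omega}f)^2\,d\mu .
\]
A Glauber dynamics has generator $\sum_{s,\omega}c(s,\omega,\si)\nabla_{s,\omega}$. We assume that the rates are local, translation invariant and positive, and satisfy detailed balance for \eqref{ham}. The heat bath is an example. The semigroup $S_t$ is self-adjoint on $L^2(\mu)$, and its Dirichlet form is comparable to $\caE$. The spectral theorem and the inequality $(1-e^{-x})^2\leq x$ give
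\begin{equation}\label{spectral}
\|f-S_tf\|_{L^2(\mu)}^2\leq Ct\,\caE(f,f).
\end{equation}

\section{Concentration and variance inequalities}\label{ineq}

All inequalities below are required for local $f$ only, which makes the negative results stronger.

\subsection{Gaussian concentration bound}

The measure $\mu$ has \emph{Gaussian concentration} if
\begin{equation}\label{G}
\log\int e^{f-\mu(f)}\,d\mu\leq C\|\delta f\|_2^2 .
\end{equation}
This implies the usual form of the bound, in which all spins at one site vary together. Replacing $f$ by $\lambda f$ and letting $\lambda\to0$ gives the \emph{uniform variance inequality}
\begin{equation}\label{UV}
\Var(f)\leq C\|\delta f\|_2^2 .
\end{equation}
We shall use the main theorem of \cite{cmru}: on a finite alphabet, if an ergodic Gibbs measure of a translation-invariant, absolutely summable potential has Gaussian concentration, then it is the only translation-invariant Gibbs measure.

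\subsection{Poincar\'e and weak Poincar\'e inequalities}

The \emph{Poincar\'e inequality} is $\Var(f)\leq C\caE(f,f)$. A \emph{weak Poincar\'e inequality} \cite{rw} with remainder $\Phi$ and rate $\alpha:(0,\infty)\to(0,\infty)$ is
\begin{equation}\label{WP}
\Var(f)\leq\alpha(r)\,\caE(f,f)+r\,\Phi(f)\qquad\text{for all }r>0.
\end{equation}
The two remainders proposed in \cite{crv} are $\|f\|_\infty^2$ and $\|\delta f\|_2^2$. In our setting the first is no weakening at all.

\begin{lemma}\label{sup}
If $\mu$ satisfies \eqref{WP} with $\Phi(f)=\|f\|_\infty^2$, then it satisfies the Poincar\'e inequality.
\end{lemma}

\begin{proof}
Let $g$ be local, with mean zero and variance one. Take translates $g_1,\dots,g_N$ that depend on disjoint sets of spins, and put $f=\sin(N^{-1/2}\sum_ig_i)$. Then $\|f\|_\infty\leq1$ and $\caE(f,f)\leq\caE(g,g)$. Send the translates to infinity one after another, and then let $N\to\infty$. By Lemma \ref{measure} and the central limit theorem, $\Var(f)$ tends to $(1-e^{-2})/2>2/5$. Taking $r=1/5$ gives $1\leq5\alpha(1/5)\caE(g,g)$.
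\end{proof}

\section{Gaussian concentration at low temperature}\label{conc}

\begin{theorem}\label{gcb}
For every rule there is $\beta_0$ such that, for $\beta\geq\beta_0$, the measure $\mu$ satisfies the Gaussian concentration bound \eqref{G}. In particular it is the only translation-invariant Gibbs measure for \eqref{ham}.
\end{theorem}

\begin{proof}
It suffices to prove \eqref{G} for $\mu_\La$ with a constant independent of $\La$. Fix a local $f$ and write $\delta_s=\delta_sf$ and $G=G_f$. There are four steps.

\step{1}{Reduction to contours}
Changing $\xi_i$ changes $f(F+Z)$ by at most $\delta(\zeta_i)$. The supports of the $\zeta_i$ have bounded size and bounded overlap. The bounded differences inequality \cite{mcd} therefore gives
\[
\log\E\big(e^{f-G(j)}\mid j\big)\leq\tfrac18\sum_i\delta(\zeta_i)^2\leq C\|\delta\|_2^2 .
\]
It remains to treat $G(j)$. We have $|G(j)-G(j')|\leq\delta(F)$ for every filling $F$ of $j-j'$. Proposition \ref{fill} yields two estimates:
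\begin{equation}\label{two}
|G(j)-G(j')|\leq C\|\delta\|_2|j-j'|^{1/2},\qquad
|G(j+\ga)-G(j)|\leq b_\ga:=\delta(F_\ga).
\end{equation}
Write $\|b\|_w^2=\sum_\ga w_\ga b_\ga^2$. For a contour of size $n$, the support of $F_\ga$ has at most $Cn^d$ cells. A given cell lies in at most $Cn^dC_0^n$ of these supports. By Cauchy--Schwarz,
\begin{equation}\label{bw}
\|b\|_w^2\leq C\|\delta\|_2^2\sum_nn^{2d}C_0^ne^{-\beta n/2}\leq C\|\delta\|_2^2 .
\end{equation}

\step{2}{Removal of the influential contours}
Call $\ga$ \emph{influential} if $b_\ga>|\ga|$. This notion depends on $f$. Let $N$ be the total size of the influential contours in $\Gamma$, and let $G_1(\Gamma)$ be the value of $G$ at the sum of the other contours. The first estimate in \eqref{two} gives
\begin{equation}\label{GG}
|G-G_1|\leq C\|\delta\|_2N^{1/2}\leq C\|\delta\|_2^2+N .
\end{equation}
The sum of $w_\ga$ over influential contours is at most $\|b\|_w^2$. By \eqref{peierls}, \eqref{bw} and Jensen's inequality,
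\begin{equation}\label{N}
2\,\E N\leq\log\E e^{2N}\leq C\|\delta\|_2^2 .
\end{equation}

\step{3}{Comparison of conditional distributions}
Put $v_\ga=0$ if $\ga$ is influential, and $v_\ga=b_\ga$ otherwise. Then $v_\ga\leq|\ga|$. Consider the functions $g$ on all subfamilies of $\caA_\La$ that change by at most $v_{\ga'}$ whenever a contour $\ga'$ is added. The function $G_1$ is one of them. For $\ga\in\caA_\La$ define the finite number
\[
\Delta_\ga=\sup_{g}\ \sup_{\caA:\,\ga\in\caA\subset\caA_\La}
\big|\E_\caA(g\mid\ga\in\Gamma)-\E_\caA(g\mid\ga\notin\Gamma)\big| ,
\]
and put $\Delta_\ga=0$ for the other contours. Conditioning on $\ga'\notin\Gamma$ amounts to deleting $\ga'$ from $\caA$. So this deletion changes $\E_\caA g$ by at most $z_{\ga'}\Delta_{\ga'}$. Conditioning on $\ga\in\Gamma$ amounts to deleting all $\ga'\nsim\ga$ from $\caA$ and then adding $\ga$ to the sample. Making the deletions one at a time, we get
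\begin{equation}\label{rec}
\Delta_\ga\leq v_\ga+\sum_{\ga'\nsim\ga}z_{\ga'}\Delta_{\ga'} .
\end{equation}
By \eqref{kp}, the number $\theta=\max_\ga\Delta_\ga/|\ga|$ satisfies $\theta\leq1+\theta/2$. By Cauchy--Schwarz and two applications of \eqref{kp},
\[
\sum_\ga w_\ga\Big(\sum_{\ga'\nsim\ga}z_{\ga'}\Delta_{\ga'}\Big)^2
\leq\sum_\ga w_\ga\frac{|\ga|}2\sum_{\ga'\nsim\ga}z_{\ga'}\Delta_{\ga'}^2
\leq\frac14\sum_{\ga'}z_{\ga'}|\ga'|\Delta_{\ga'}^2
\leq\frac14\|\Delta\|_w^2 .
\]
Thus \eqref{rec} implies
\begin{equation}\label{Delta}
\Delta_\ga\leq2|\ga|,\qquad\|\Delta\|_w\leq2\|v\|_w\leq C\|\delta\|_2 .
\end{equation}

\step{4}{Martingale estimate}
Reveal the indicators $\eta_\ga$ of $\{\ga\in\Gamma\}$ in a fixed order. Given the past, the unrevealed part of $\Gamma$ has law $\Pr_\caA$ for some $\caA$. The martingale increment of $G_1$ at $\ga$ is therefore $(\eta_\ga-p)J$, where $p\leq z_\ga$ is the conditional mean of $\eta_\ga$, and $J$ is determined by the past and satisfies $|J|\leq\Delta_\ga$. Conditionally on the past,
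\[
\log\E e^{2(\eta_\ga-p)J}\leq p\,(e^{2J}-1-2J)\leq2z_\ga e^{4|\ga|}\Delta_\ga^2\leq2w_\ga\Delta_\ga^2 .
\]
Summing over $\ga$ and using \eqref{Delta} gives $\log\E e^{2(G_1-\E G_1)}\leq C\|\delta\|_2^2$. By \eqref{GG} and \eqref{N},
\[
G-\E G\leq(G_1-\E G_1)+N+C\|\delta\|_2^2 .
\]
Cauchy--Schwarz and \eqref{N} now give \eqref{G}. The measure $\mu$ is ergodic by Lemma \ref{measure}, so the last assertion follows from \cite{cmru}.
\end{proof}

\section{Failure of the Poincar\'e inequality for $d=4$}\label{four}

\begin{theorem}\label{nogap}
Consider the ferromagnet \eqref{wegner} on $\Z^4$, with $\beta$ large enough. Its unique translation-invariant Gibbs measure has Gaussian concentration and exponentially decaying correlations. It satisfies neither the Poincar\'e inequality nor a weak Poincar\'e inequality with remainder $\|f\|_\infty^2$.
\end{theorem}

\begin{proof}
By Theorem \ref{gcb} and Lemmas \ref{measure} and \ref{sup}, we only have to disprove the Poincar\'e inequality. We write $\nabla_s=\nabla_{s,1}$.

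\step{1}{The test function}
Project a cycle $j$ onto the first two coordinates, modulo two. The result bounds a unique finite set of unit squares. Let $\area(j)$ be their number. Each of these squares has an edge of the projection in its row and one in its column, so $\area(j)\leq|j|^2$. Therefore
\begin{equation}\label{area}
|\area(j+j')-\area(j)|\leq\area(j')\leq|j'|^2 .
\end{equation}
For a large integer $L$, put $m=L^{1/8}$, $R=L^3$ and
\[
Y=\frac1R\sum_{r=1}^R\area\Big(\sum_{\ga\in\Gamma:\ m\leq|\ga|\leq L^2,\ |y_\ga|\leq r}\ga\Big).
\]
This function depends only on the spins in $[-2R,2R]^4$. By the Peierls bound, $\mu(Y=0)\geq1/2$.

By \eqref{lower}, the boundary of the square $[0,L]^2\times\{0\}^2$ belongs to $\Gamma$ with probability at least $e^{-8\beta L}$. Given this event, the other contours still obey the Peierls bound. With conditional probability at least $1/2$, none of them is counted in $Y$. Hence
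\begin{equation}\label{square}
\mu(Y=L^2)\geq\tfrac12e^{-8\beta L}.
\end{equation}

\step{2}{Gradient estimate}
Let $\caB$ be the family of contours that meet $[-3R,3R]^4$ and have size at least $m/(2C_1)$. Let $\caG$ be the event that the contours in $\Gamma\cap\caB$ have total size at most $20L$. Since $\sum_{\ga\in\caB}w_\ga\to0$, \eqref{peierls} gives $\mu(\caG^c)\leq2e^{-10\beta L}$.

Suppose that $\caG$ occurs, and let $s$ lie in $[-2R,2R]^4$. If no contour of $\Gamma\cap\caB$ is near $s$, the contours near $s$ have total size at most $m/2+4<m$, before and after the flip. Then $\nabla_sY=0$. So $\nabla_sY\neq0$ for at most $CL$ cells $s$.

For such a cell, the contours near $s$ have total size at most $21L$, before and after the flip. For all but $CL$ values of $r$, the condition $|y_\ga|\leq r$ holds either for all these contours or for none. For those $r$, the sum inside the area is unchanged, or changes by $\partial s$ plus at most $2C_1$ contours of size less than $m$. By \eqref{area}, the area changes by at most $Cm^2$. For the other $r$ it changes by at most $CL^2$. Thus $|\nabla_sY|\leq Cm^2+CL^3/R\leq Cm^2$, and
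\begin{equation}\label{grad}
\sum_s(\nabla_sY)^2\leq CLm^4=CL^{3/2}\qquad\text{almost surely on }\caG.
\end{equation}

\step{3}{Iteration}
We follow the classical argument of \cite{gm}. For $k\geq0$ put $a_k=\mu(Y>kL)$ and $g_k=\min\{1,(Y/L-k)_+\}$. Then $\Var(g_k)\geq a_{k+1}/2$. If $\nabla_sg_k\neq0$, then $Y>kL$ before or after the flip. A flip changes $\mu$ by a bounded factor, so \eqref{grad} gives
\[
\caE(g_k,g_k)\leq C\int_{\{Y>kL\}}\sum_s(\nabla_sg_k)^2\,d\mu
\leq CL^{-1/2}a_k+CL^{12}e^{-10\beta L}.
\]
The Poincar\'e inequality would give $a_{k+1}\leq CL^{-1/2}a_k+CL^{12}e^{-10\beta L}$, and therefore
\[
a_{L-1}\leq(CL^{-1/2})^{L-1}+CL^{12}e^{-10\beta L}.
\]
This contradicts \eqref{square} for large $L$.
\end{proof}

\section{Weak Poincar\'e inequality and slow relaxation}\label{seven}

By \eqref{UV}, the ratio $\Var(S_tf)/\|\delta f\|_2^2$ is bounded for all our models. We now show that its decay can be slower than any power fixed in advance.

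\begin{theorem}\label{slow}
For every $\varepsilon>0$ there is an interaction \eqref{ham} on $\Z^7$ with the following properties for all large $\beta$. Its unique translation-invariant Gibbs measure has Gaussian concentration and exponentially decaying correlations, and:
\begin{enumerate}
\item[\rm(a)] if \eqref{WP} holds with $\Phi(f)=\|\delta f\|_2^2$, then $\alpha(r)\geq r^{-1/\varepsilon}$ for all small $r$;
\item[\rm(b)] for every large $t$ there is a nonconstant local $f$ with $\Var(S_tf)\geq t^{-\varepsilon}\|\delta f\|_2^2$;
\item[\rm(c)] the finitely many functions $f_e(\si)=\langle(\partial\si)_e\rangle$, with $e\in V_1$ at the origin, satisfy
$\max_e\Var(S_tf_e)\geq t^{-2-\varepsilon}$ for all large $t$.
\end{enumerate}
Here $S_t$ is any Glauber semigroup as in section \ref{setting}.
\end{theorem}

We first describe the rule. Fix an integer $\kappa\geq100$ and put $D=720\kappa+2$, $q=2\kappa+1$ and $a=3$. Let $x_i=(i,i^2,i^3)$ for $1\leq i\leq D$. No four of these points are coplanar.

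The cells of $A_1$ are the pairs $(x,ik)$ with $x\in\Z^3$ and $i<k$. We view $(x,ik)$ as an edge of color $ik$ from $x$ to $x+x_k-x_i$. For $W\in A_1$, let $W_{ik}$ be its part of color $ik$. The set $I_0$ consists of the triples $i<k<l$. The component $ikl$ of $\partial W$ is the ordinary boundary of
\[
W_{ik}+W_{kl}-W_{il}.
\]

Let $K\in A_1$ be the sum, over $i<k$, of the paths of $L$ edges of color $ik$ from $Lx_i$ to $Lx_k$. We call these paths the \emph{sides} of $K$, and identify $K$ with its set of edges. It is a cycle of size $n=L\binom D2$, and $y\otimes K$ is a contour for every $y\in\Z^4$.

Since $K$ has many more triangles than sides, it is expensive for a cycle to follow only part of it.

\begin{lemma}\label{rigid}
For every cycle $W\in A_1$ there is $\omega\in\Z_q$ such that $W_e=\omega$ for all but at most $|W|/(10\kappa)$ edges $e\in K$.
\end{lemma}

\begin{proof}
Fix a triple $\tau=ikl$. The edges of its three colors with endpoints in $Lx_i+\Z(x_k-x_i)+\Z(x_l-x_i)$ form a triangular lattice. The restriction $W^\tau$ of $W_{ik}+W_{kl}-W_{il}$ to this lattice has zero boundary. Let $\ell_\tau$ be the union of the three lattice lines containing the sides of the triangle $\tau$ of $K$. Let $s_\tau$ be the number of edges of $\supp W^\tau$ outside $\ell_\tau$.

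Consider a connected component of these edges, in the ordinary graph sense, with $b$ edges. The restriction of $W^\tau$ to it has its boundary on $\ell_\tau$. The distance between two vertices along $\ell_\tau$ is at most twice their distance in the triangular lattice. So this boundary lies in a ball of $\ell_\tau$ of radius $2b$. The ball is connected and has at most $12b$ edges, and we replace the restriction by a chain in the ball with the same boundary. Doing this for every component leaves a finite cycle in $\ell_\tau$, which must be a multiple of the triangle. Hence $W$ is constant on the triangle $\tau$, except on at most $12s_\tau$ edges.

The planes of two distinct triples containing $i$ and $k$ meet in the line through $Lx_i$ and $Lx_k$. So no edge is counted in two of the numbers $s_\tau$, and $\sum_\tau s_\tau\leq|W|$.

Let $e,e'$ be independent uniform edges of $K$. Among the sides that differ from those of $e$ and $e'$ and share a triangle with each of them, choose one uniformly. Let $e''$ be a uniform edge on it. By symmetry, the triangle containing $e$ and $e''$ is uniform, and so is the one containing $e'$ and $e''$. Given the sides, each edge is uniform on its side. Therefore
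\[
\Pr(W_e\neq W_{e'})\leq\Pr(W_e\neq W_{e''})+\Pr(W_{e'}\neq W_{e''})\leq\frac{24|W|}{L\binom D3}.
\]
For some $e'$, the number of $e\in K$ with $W_e\neq W_{e'}$ is at most $n$ times this bound, which is $72|W|/(D-2)=|W|/(10\kappa)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{slow}]
The static assertions follow from Theorem \ref{gcb} and Lemma \ref{measure}. Below, $L$ is large, $R\geq L^2$ is an integer, and $M=\kappa n$. Constants do not depend on $L$, $R$, $r$ or $t$.

\step{1}{An integer charge}
Let $j\in T_1$ be a cycle with $|j|\leq M$. By Lemma \ref{rigid}, $\pi j$ takes one value $\omega$ on at least $9n/10$ edges of $K$. Put $\chi(j)=\langle\omega\rangle$. Then
\begin{equation}\label{chi}
\chi(-j)=-\chi(j),\qquad\chi(y\otimes K)=1,\qquad|\chi(j)|\leq\frac{10|j|}{9n}.
\end{equation}
The charge is additive below size $M$: for cycles $j_i$,
\begin{equation}\label{add}
\sum_ij_i=0\quad\text{and}\quad\sum_i|j_i|\leq M\qquad\Longrightarrow\qquad\sum_i\chi(j_i)=0 .
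\end{equation}
Indeed, the exceptional sets given by Lemma \ref{rigid} for the $\pi j_i$ together contain at most $n/10$ edges. Evaluating at any other edge of $K$ shows that $q$ divides $\sum_i\chi(j_i)$. By \eqref{chi}, this sum has absolute value at most $10\kappa/9<q$.

\step{2}{An almost conserved function}
Let $\psi(y)=(1-|y|/R)_+$ and
\[
X=\sum_{\ga\in\Gamma:\ |\ga|\leq M}\chi(\ga)\,\psi(y_\ga).
\]
A contour that contributes contains a cell $y\otimes e$ with $e\in K$, and all its cells have $\Z^4$-coordinate in $[-2R,2R]^4$. So $X$ depends on at most $CL^3R^4$ spins. Changing one spin affects boundedly many terms, each bounded. Hence
\begin{equation}\label{dX}
\|\delta X\|_2^2\leq CL^3R^4 .
\end{equation}
Suppose that the contours near $s$ have total size at most $M/3$, and add $\omega s$ to $\si$. The sum of these contours changes by $\omega\partial s$, which has charge zero by \eqref{chi}. By \eqref{add}, their total charge does not change. Their points $y_\ga$, before and after, are within distance $CL$ of one another. So $|\nabla_{s,\omega}X|\leq CL/R$. By \eqref{peierls}, the total size exceeds $M/3$ with probability at most $Ce^{-\beta M/6}$. Thus
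\begin{equation}\label{EX}
\caE(X,X)\leq CL^3R^4\big(L^2R^{-2}+e^{-\beta\kappa n/6}\big).
\end{equation}

\step{3}{Proof of (a)}
Let $p=\mu(y\otimes K\in\Gamma)$, which does not depend on $y$. By \eqref{lower}, $p\geq e^{-(\beta+1)n}\geq e^{-2\beta n}$. Replacing any one contour by its negative preserves the weight of $\Gamma$. So $X$ has mean zero, the cross terms in its second moment cancel, and
\[
\Var(X)=\sum_{|\ga|\leq M}\mu(\ga\in\Gamma)\,\chi(\ga)^2\psi(y_\ga)^2\geq cpR^4 .
\]
Apply \eqref{WP} to $X$, divide by $R^4$ and let $R\to\infty$. By \eqref{dX} and \eqref{EX},
\[
e^{-2\beta n}\leq CL^3\big(\alpha(r)e^{-\beta\kappa n/6}+r\big).
\]
For small $r$, take the largest $L$ with $e^{-3\beta n}\geq r$. The last term is then negligible, and $e^{3\beta n}\geq c/r$. We obtain
\[
\alpha(r)\geq cL^{-3}e^{(\kappa/6-2)\beta n}\geq r^{-(\kappa/18-1)} .
\]
This proves (a) if $\kappa/18-1\geq1/\varepsilon$.

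\step{4}{Local observables detect the charge}
For $j=\partial\si$ put
\[
U=U(j)=\sum_{|y|\leq2R}\ \sum_{e\in K}\langle j_{y\otimes e}\rangle .
\]
This is a sum of at most $CLR^4$ translates of the functions in (c), and $\|\delta U\|_2^2\leq CLR^4$. It is odd and additive over contours. As in Step 3, it has mean zero and
\begin{equation}\label{cov}
\Cov(U,X)=\sum_{|\ga|\leq M}\mu(\ga\in\Gamma)\,\psi(y_\ga)\,\chi(\ga)\,U(\ga).
\end{equation}

The terms with $|\ga|\leq3n/2$ are nonnegative. To see this, we may assume by \eqref{chi} that $\chi(\ga)=1$ and $\psi(y_\ga)>0$. Then $U(\ga)=\sum_{e\in K}u_e$, where $u_e=\sum_{y\in\Z^4}\langle\ga_{y\otimes e}\rangle$, and $\sum_e|u_e|\leq3n/2$. At least $9n/10$ of the integers $u_e$ are congruent to $1$ modulo $q$. Among these, at most $3n/(2(q-1))\leq n/10$ are negative. So the positive $u_e$ add up to at least $8n/10$, and the negative ones to at least $-7n/10$.

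The contours $y\otimes K$ contribute at least $cpR^4$ to \eqref{cov}. The terms with $|\ga|>3n/2$ contribute, in absolute value, at most $CL^2R^4(C_0e^{-\beta})^{3n/2}$. This is $o(pR^4)$ as $L\to\infty$, because $\beta>2+3\log C_0$. Therefore
\begin{equation}\label{covlow}
\Cov(U,X)\geq cpR^4 .
\end{equation}

\step{5}{Proof of (b) and (c)}
By self-adjointness,
\[
\Cov(U,X)=\Cov(S_tU,X)+\Cov(U,X-S_tX).
\]
Put $\eta=24/\kappa<1/4$. For large $t$, let $L$ be the smallest integer with $e^{-\beta\kappa n/6}\leq t^{-2}$, and let $R=\lceil t^{1/2+2\eta}\rceil$. Then $L\leq C\log t$ and $p\geq ct^{-\eta}$. By \eqref{UV}, \eqref{spectral} and \eqref{EX},
\[
|\Cov(U,X-S_tX)|\leq C\|\delta U\|_2\big(t\,\caE(X,X)\big)^{1/2}\leq CL^3R^4t^{-2\eta}=o(pR^4).
\]
So \eqref{covlow} gives $\Cov(S_tU,X)\geq cpR^4$. By \eqref{UV} and \eqref{dX}, $\Var(X)\leq CL^3R^4$. Cauchy--Schwarz now yields
\[
\Var(S_tU)\geq c\,t^{-2\eta}L^{-3}R^4\geq t^{-3\eta}\|\delta U\|_2^2 .
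\]
Finally, the triangle inequality in $L^2(\mu)$ and translation invariance give
\[
\max_e\Var(S_tf_e)\geq\frac{\Var(S_tU)}{(CLR^4)^2}\geq c\,t^{-2\eta}L^{-5}R^{-4}\geq t^{-2-11\eta}.
\]
Choosing $\kappa$ so large that also $11\eta\leq\varepsilon$ proves (b) and (c).
\end{proof}

\end{document}
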